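# A short proof of lower Lipschitz continuity of minimal points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bednarczuk's theorem on lower Lipschitz continuity of the minimal points of a set depending on a parameter. The assumptions are the original ones: at the reference parameter the strictly minimal points are dense in the minimal points, the modulus of minimality is at least $c\varepsilon$, and the set is upper and lower Lipschitz; at nearby parameters the domination property holds. Once the modulus is read as a distance, the proof is one chain of inclusions. It gives the original factor $1+2/c$, and in fact every factor above $1+3/(2c)$. For $0<c\le 1$ this threshold cannot be lowered.

**Keywords:** minimal points, modulus of minimality, domination property, Lipschitz continuity.

**Mathematics Subject Classification:** 90C29, 90C31, 90C48.

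## 1 Introduction

Throughout, $Y$ and $U$ are normed spaces, and $Y$ is ordered by a closed convex pointed cone $\mathcal K$. The minimal points of $A\subset Y$ form the set
$$Min(A|\mathcal K)=\{y\in A:\ A\cap(y-\mathcal K)=\{y\}\}.$$
The inclusion $A\subset Min(A|\mathcal K)+\mathcal K$ is called the *domination property* (DP); see [9]. With a set-valued mapping $\Gamma:U\rightrightarrows Y$ we associate
$$M(u)=Min(\Gamma(u)|\mathcal K).$$

The main result of Bednarczuk's paper [1], numbered 32 there, gives conditions under which $M$ is lower Lipschitz continuous. Our aim is to prove it, under the same assumptions, by a simpler argument. The whole proof consists of formula (2), Lemma 2.3 and the substitution made in the proof of Theorem 3.2. No outside result is used.

Strictly minimal points were used to study lower semicontinuity in [2, 6], and the modulus of minimality is taken from [1]. For upper Hölder estimates and calmness see [3, 4], and for ideal efficient solutions see [10]. Han [7] uses domination to obtain Lipschitz stability of the weakly minimal points of cone sequentially compact sets. That result concerns the cone Hausdorff distance, which does not distinguish $A$ from $A+\mathcal K$, so it does not give the norm estimate considered here.

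The proof in [1] separates two enlarged sets, covers $\Gamma(u)$ by a near part and a far part, and locates a lower section of $\Gamma(u)$ in the near part. The closest later work we know is Bednarczuk's memoir [5], which contains Hölder versions with a shorter proof. We describe that proof from memory, without having checked it against the text. Strict minimality is first expressed as a growth inequality for the distance to $-\mathcal K$ (compare [8]). One then chooses a nearby point of $\Gamma(u)$, a minimal point below it, and a point of $\Gamma(u_0)$ near the latter, and combines the resulting norm estimates.

The idea of passing to $\Gamma(u)$, descending by (DP) and returning to $\Gamma(u_0)$ is thus Bednarczuk's, and we keep it. Our simplification is to apply it to sets, in such a way that it ends at the definition of the modulus. This removes the separation and the lower sections of [1], as well as the growth inequality and the three auxiliary points of the later argument. The gain is large relative to [1] and more modest relative to [5].

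We write $B$ for the open unit ball of $Y$, $B(x,\varepsilon)=x+\varepsilon B$, and $d(x,S)=\inf_{y\in S}\|x-y\|$, with $d(x,\emptyset)=+\infty$. A mapping $F:U\rightrightarrows Y$ is *lower Lipschitz* at $u_0$ if, for some constant $L$,
$$F(u_0)\subset F(u)+L\|u-u_0\|B$$
for all $u$ near $u_0$. It is *upper Lipschitz* at $u_0$ if the same holds with $F(u)$ and $F(u_0)$ interchanged. It is *locally Lipschitz* at $u_0$ if such an inclusion holds, with one constant, for every pair of parameters near $u_0$.

## 2 Modulus of minimality

We recall two definitions from [1]. Let $A\subset Y$.

**Definition 2.1** (Strict minimality). A point $x\in Min(A|\mathcal K)$ is *strictly minimal*, written $x\in SM(A|\mathcal K)$, if to every $\varepsilon>0$ there corresponds $\delta>0$ with
$$(A\setminus B(x,\varepsilon))\cap(x+\delta B-\mathcal K)=\emptyset. \tag{1}$$

**Definition 2.2** (Modulus of minimality). For $x\in A$ and $\varepsilon>0$, let $\nu(\varepsilon,x)\in[0,+\infty]$ be the supremum of all $\delta>0$ satisfying (1), or $0$ if there are none. The *modulus of minimality* of $A$ is
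$$m(\varepsilon)=\inf\{\nu(\varepsilon,x):\ x\in SM(A|\mathcal K)\}.$$

Since $B=-B$, condition (1) says that $x\notin (A\setminus B(x,\varepsilon))+\mathcal K+\delta B$. Hence the modulus at a point is a distance:
$$\nu(\varepsilon,x)=d\big(x,\ (A\setminus B(x,\varepsilon))+\mathcal K\big). \tag{2}$$

**Lemma 2.3.** *Let $x\in A$ and $\varepsilon,r,s>0$. Let $C\subset Y$ have (DP) and satisfy $C\subset A+rB$ and $x\in C+sB$. If $\nu(\varepsilon,x)\ge r+s$, then*
$$x\in Min(C|\mathcal K)+(\varepsilon+r)B.$$

**Proof.** Otherwise $N=Min(C|\mathcal K)$ misses $B(x,\varepsilon)+rB$, so the inclusion $N\subset A+rB$ improves to $N\subset (A\setminus B(x,\varepsilon))+rB$. Then
$$x\in C+sB\ \subset\ N+\mathcal K+sB\ \subset\ (A\setminus B(x,\varepsilon))+\mathcal K+(r+s)B.$$
By (2), this gives $\nu(\varepsilon,x)<r+s$, a contradiction. ∎

## 3 Lower Lipschitz continuity

Put $SM(u)=SM(\Gamma(u)|\mathcal K)$, and let $\nu$ and $m$ refer to the set $\Gamma(u_0)$. The three theorems below correspond to Theorems 31, 32 and 33 of [1], and each is deduced directly from Lemma 2.3.

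The first is qualitative. In [1] its uniform conclusion is stated without the assumption $m>0$, but Example 4.2 shows that this assumption cannot simply be dropped.

**Theorem 3.1.** *Let $\Gamma:U\rightrightarrows Y$ and $u_0\in U$. Suppose that*

(i) $M(u_0)\subset \operatorname{cl}SM(u_0)$;

(ii) *$\Gamma(u)$ has (DP) for all $u$ near $u_0$;*

(iii) *for every $r>0$, the inclusions $\Gamma(u)\subset\Gamma(u_0)+rB$ and $\Gamma(u_0)\subset\Gamma(u)+rB$ hold for all $u$ near $u_0$.*

*Then $d(y,M(u))\to0$ as $u\to u_0$, for each $y\in M(u_0)$. If moreover $m(\varepsilon)>0$ for all $\varepsilon>0$, the convergence is uniform in $y\in M(u_0)$.*

**Proof.** Fix $\varepsilon>0$ and $x\in SM(u_0)$, and take $r=s=\min\{\varepsilon,\nu(\varepsilon,x)/2\}>0$. For $u$ near $u_0$, Lemma 2.3 with $A=\Gamma(u_0)$ and $C=\Gamma(u)$ gives $x\in M(u)+2\varepsilon B$. Thus $d(\cdot,M(u))<3\varepsilon$ on $B(x,\varepsilon)$, and by (i) these balls cover $M(u_0)$. If $m(\varepsilon)>0$, the choice $r=s=\min\{\varepsilon,m(\varepsilon)/2\}$ gives one neighbourhood that serves for all $x$. ∎

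We come to the main theorem.

**Theorem 3.2.** *Let $\Gamma:U\rightrightarrows Y$, $u_0\in U$, $c>0$ and $L\ge0$. Suppose that*

(i) *$M(u_0)\subset\operatorname{cl}SM(u_0)$, and $m(\varepsilon)\ge c\varepsilon$ for all $\varepsilon>0$;*

(ii) *$\Gamma(u)$ has (DP) for $u$ in a neighbourhood $U_0$ of $u_0$;*

(iii) *for $u$ in a neighbourhood $U_1$ of $u_0$,*
$$\Gamma(u)\subset\Gamma(u_0)+L\|u-u_0\|B,\qquad \Gamma(u_0)\subset\Gamma(u)+\tfrac12L\|u-u_0\|B.$$

*Then, for every $\ell>1+\frac3{2c}$, and in particular for $\ell=1+\frac2c$,*
$$M(u_0)\subset M(u)+\ell L\|u-u_0\|B\qquad\text{for all } u\in U_0\cap U_1.$$

**Proof.** Put $r=L\|u-u_0\|$. If $r=0$, then $\Gamma(u)=\Gamma(u_0)$ and there is nothing to prove. Otherwise take $s=r/2$ and $\varepsilon=3r/(2c)$, so that $m(\varepsilon)\ge r+s$. Lemma 2.3 with $A=\Gamma(u_0)$ and $C=\Gamma(u)$ applies to every $x\in SM(u_0)$. Therefore
$$M(u_0)\subset\operatorname{cl}SM(u_0)\subset\operatorname{cl}\Big(M(u)+\big(1+\tfrac3{2c}\big)rB\Big)\subset M(u)+\ell rB.\qquad ∎$$

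This also repairs a step in [1]. There, after formula (6), a ball of radius $\frac12m(r/c)$ is replaced by one of radius $r$. That step calls for $m(r/c)\ge2r$, whereas (i) supplies only $m(r/c)\ge r$.

**Theorem 3.3.** *Let $\Gamma:U\rightrightarrows Y$, $c>0$ and $L\ge0$, and let $V$ be a neighbourhood of $u_0\in U$. Suppose that for all $u,u_1,u_2\in V$*

(i) *$M(u)\subset\operatorname{cl}SM(u)$, and the modulus of minimality $m_u$ of $\Gamma(u)$ satisfies $m_u(\varepsilon)\ge2c\varepsilon$ for all $\varepsilon>0$;*

(ii) *$\Gamma(u)$ has (DP);*

(iii) $\Gamma(u_1)\subset\Gamma(u_2)+L\|u_1-u_2\|B$.

*Then, for every $\ell>1+\frac1c$, and in particular for $\ell=1+\frac2c$,*
$$M(u_1)\subset M(u_2)+\ell L\|u_1-u_2\|B\qquad\text{for all } u_1,u_2\in V.$$

**Proof.** As before, we may assume that $r=L\|u_1-u_2\|>0$. Lemma 2.3 with $A=\Gamma(u_1)$, $C=\Gamma(u_2)$, $s=r$ and $\varepsilon=r/c$ gives
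$$SM(u_1)\subset M(u_2)+\big(1+\tfrac1c\big)rB.$$
Take closures and use (i). ∎

## 4 Final remarks

In the two examples, $U=\mathbb R$, $u_0=0$, $Y=\mathbb R^2$ with the maximum norm, and $\mathcal K=\mathbb R^2_+$. In this setting
$$d(x,a+\mathcal K)=\max\{0,\ a_1-x_1,\ a_2-x_2\}.$$

**Example 4.1** (The threshold in Theorem 3.2 is optimal for $0<c\le1$). Put $\lambda=1+\frac3{2c}$, $z(u)=(-\lambda|u|,\frac12|u|)$ and
$$\Gamma(u)=\{(-t,\ ct+\tfrac12|u|):\ t\ge0\}\cup\{z(u)\}.$$
Any two points $x,a$ of the ray $\Gamma(0)$ satisfy $d(x,a+\mathcal K)\ge c\|x-a\|$. So all its points are strictly minimal, and $m(\varepsilon)\ge c\varepsilon$ by (2). Since $z(u)+(|u|,|u|)\in\Gamma(0)$, assumption (iii) holds with every $L>1$.

The set $M(u)$ consists of $z(u)$ and the points with $t>\lambda|u|$. The remaining points of $\Gamma(u)$ lie in $z(u)+\mathcal K$, so (DP) holds. Now $0\in M(0)$ and $d(0,M(u))=\lambda|u|$. Hence, for any $\ell<\lambda$, the conclusion of Theorem 3.2 fails once $L$ is close enough to $1$.

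**Example 4.2** (Uniformity in Theorem 3.1 can fail without $m>0$). For integers $n\ge1$ put
$$p_n=(3n,-3n),\qquad q_n(u)=p_n+\big(-1,\ \tfrac1n-|u|\big),$$
and let $\Gamma(u)$ consist of all these points. Assumption (iii) is clear. For $|u|<1$, points $x,a$ with different indices satisfy $d(x,a+\mathcal K)\ge1$. Thus $\Gamma(u)$ is a union of mutually incomparable pairs and has (DP).

At $u=0$, any two distinct points $x,a$, with $x$ of index $n$, satisfy $d(x,a+\mathcal K)\ge1/n$. So every point of $\Gamma(0)$ is strictly minimal, and (i) holds. However, if $0<|u|<1$ and $n\ge1/|u|$, then $q_n(u)$ dominates $p_n$. All other points of $\Gamma(u)$ are at distance at least $1$ from $p_n$, so $d(p_n,M(u))\ge1$.

Linearity of the modulus enters the proof of Theorem 3.2 only through the choice of $\varepsilon$. Suppose that (i) is assumed with $m(\varepsilon)\ge c\varepsilon^q$ instead, where $q\ge1$. Taking $\varepsilon=(3r/(2c))^{1/q}$, with $r=L\|u-u_0\|$, gives
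$$d(y,M(u))\le r+\Big(\frac{3r}{2c}\Big)^{1/q}\qquad\text{for } y\in M(u_0),\ u\in U_0\cap U_1.$$
This is a Hölder estimate of the kind studied in [5].

Finally, consider the problem of $\mathcal K$-minimizing $f:X\to Y$ over a feasible set $\Phi(u)$ in a normed space $X$, and put $\Gamma(u)=f(\Phi(u))$. Suppose that $f$ is Lipschitz with constant $\kappa>0$ and that $\Phi$ satisfies the inclusions (iii) of Theorem 3.2 in $X$. Then $\Gamma$ satisfies them with $\kappa L$ in place of $L$. If (i) and (ii) also hold for $\Gamma$, the set of minimal values is lower Lipschitz at $u_0$.
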